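# The Minimax Efficiency of Data Averaging in Linear Models with Arbitrary Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a linear model with $p$ covariates can be fitted when its $N$ observations are replaced by a few group averages. For standard normal covariates, Wang et al. [2023] constructed $2p$ groups whose mean squared error is asymptotically $p/(2\log p)$ times that of least squares. We show that this factor is the minimax cost of data averaging over arbitrary designs. For every design with $\log N=p^{o(1)}$ and every fixed $\epsilon>0$, a polynomial time algorithm finds $O(p/\epsilon^2)$ groups which retain a fraction $(2-\epsilon)\log p/p$ of the information in all directions simultaneously. If no observation has large leverage, then $p+1$ groups, the fewest that identify the model, already attain the factor $p/(2\log p)$ for the prediction risk. For normal covariates, no grouping of this size improves the constant, even with arbitrary weights. The same argument shows that, under a weak moment condition, every $p$-parameter model has a quantizer with $O(p)$ cells which retains a fraction $(2-\epsilon)\log p/p$ of its Fisher information matrix.

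## 1 Introduction

Consider the linear model
$$y_i=X_i^\top\boldsymbol\beta+\varepsilon_i,\qquad X_i=(1,Z_i^\top)^\top\in\mathbb R^{p+1},\qquad i=1,\dots,N.$$
The design matrix $\mathbf X$ has full column rank. Given $\mathbf X$, the errors are uncorrelated with mean $0$ and variance $\sigma_\varepsilon^2$. For a partition $\mathscr G$ of $\{1,\dots,N\}$, the group averages $(\bar X_G,\bar y_G)$ yield the estimator
$$\hat{\boldsymbol\beta}_{\mathscr G}=\arg\min_{\boldsymbol\beta}\sum_{G\in\mathscr G}|G|\,(\bar y_G-\bar X_G^\top\boldsymbol\beta)^2 .$$
The partition may depend on $\mathbf X$ but not on the responses.

With $p+1$ groups this is Mayer's method of averages, which predates least squares; see Stigler [1986]. The choice of groups was studied by Wald [1940], Prais and Aitchison [1954] and Cramer [1964]. It also arises when specimens are pooled before measurement [Mitchell et al., 2014], and when only aggregate labels are released [Agarwal et al., 2025].

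Wang et al. [2023] found that averaging can be much more accurate than sampling when $p$ is large. They form $2p$ groups from the extreme values of successive coordinates. For standard normal covariates with $p^3(\log p)^4\log N/N\to0$, they proved that the conditional mean squared error is
$$(1+o_P(1))\,\frac{p^2\sigma_\varepsilon^2}{2N\log(2p)}.\tag{1}$$
The logarithm in (1) comes from the tails of the normal distribution. For bounded, independent and symmetric covariates, their Theorems F.2 and F.3 give only the order $p^2/N$. For dependent covariates their formula involves a random matrix which has no tractable form in general.

This leaves two questions. Can another grouping improve (1)? What can averaging achieve for a general design?

We show that (1) is optimal for normal covariates (Theorem 1). Our main results show that the same efficiency, with the same constant, is available without any distributional assumption. Theorem 2 bounds the whole covariance matrix using $O(p)$ groups. Theorem 3 bounds the prediction risk using only $p+1$ groups. Thus the normal design is asymptotically least favorable.

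Earlier guarantees for general designs are of a different kind. Selecting $n\ge(1+\epsilon)p$ observations can always retain a fraction of order $n/N$ of the information [Batson et al., 2012, Avron and Boutsidis, 2013]. Standard random sketches have the same order [Pilanci and Wainwright, 2016, Dobriban and Liu, 2019]. These fractions vanish as $N$ grows, while ours does not depend on $N$. Agarwal et al. [2025] bound the error of grouped least squares by the condition number of the group means and analyze random grouping. Boedihardjo et al. [2024] and Jain et al. [2022] bound the covariance lost by grouping in Frobenius norm. For whitened data their bounds are informative only with exponentially many groups. Barnes et al. [2020] give upper bounds on the trace of the Fisher information after quantization.

Several of our tools have known origins. Spherical caps give the constant $2$ in rate distortion theory, where the normal source is least favorable for squared error [Sakrison, 1968, Lapidoth, 1997]. That argument controls the trace of the retained information. Regression requires control of its inverse, and we have barely more groups than dimensions. For this we combine caps with a spectral barrier [Batson et al., 2012], determinant exchanges [Madan et al., 2019, Lau and Zhou, 2020], and the maximal volume principle [Gu and Eisenstat, 1996]. Those works choose vectors from a fixed list. Here the vectors must be built from disjoint groups, which compete for observations.

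## 2 A risk bound for averaging methods

All limits are along sequences of designs with $p\to\infty$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the Loewner order. Define
$$z_i=\Big\{\sum_{\ell=1}^N(Z_\ell-\bar Z)(Z_\ell-\bar Z)^\top\Big\}^{-1/2}(Z_i-\bar Z),\qquad \rho=N\max_i\|z_i\|^2 .$$
Then $\sum_i z_i=0$ and $\sum_i z_iz_i^\top=\mathbf I_p$. The quantity $\rho$ is the largest squared Mahalanobis distance in the data, and $p\le\rho\le N$.

For a family $\mathscr F$ of disjoint nonempty groups, let
$$m_G=|G|^{-1/2}\sum_{i\in G}z_i,\qquad \mathbf M_{\mathscr F}=\sum_{G\in\mathscr F}m_Gm_G^\top .$$
The Cauchy–Schwarz inequality gives $m_Gm_G^\top\preceq\sum_{i\in G}z_iz_i^\top$.

Reparametrize the model so that $X_i=(N^{-1/2},z_i^\top)^\top$. The least squares estimator $\hat{\boldsymbol\beta}$ then has covariance $\sigma_\varepsilon^2\mathbf I_{p+1}$, and $\hat{\boldsymbol\beta}_{\mathscr G}$ has covariance $\sigma_\varepsilon^2\operatorname{diag}(1,\mathbf M_{\mathscr G}^{-1})$. Hence, in any parametrization,
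$$\operatorname{eff}(\mathscr G):=\min_{x\ne0}\frac{\operatorname{Var}(x^\top\hat{\boldsymbol\beta})}{\operatorname{Var}(x^\top\hat{\boldsymbol\beta}_{\mathscr G})}=\lambda_{\min}(\mathbf M_{\mathscr G}),\qquad
\operatorname{risk}(\mathscr G):=\frac{\mathrm E\|\mathbf X(\hat{\boldsymbol\beta}_{\mathscr G}-\boldsymbol\beta)\|^2}{\sigma_\varepsilon^2}=1+\operatorname{tr}(\mathbf M_{\mathscr G}^{-1}).$$
The moments are conditional on $\mathbf X$. If $\mathbf M_{\mathscr G}$ is singular, the efficiency is $0$ and the risk is $\infty$. Least squares has risk $p+1$.

The following bound covers all weighted and signed groupings.

**Theorem 1.** *Suppose $Z_1,\dots,Z_N$ are independent with a common nondegenerate normal distribution, $n\ge p+1$ and $np/(N\log n)\to0$. With probability tending to $1$, the following holds simultaneously for all $N\times n$ matrices $\mathbf O$ with at most one nonzero entry in each row. Every linear unbiased estimator $\tilde{\boldsymbol\beta}$ based on $\mathbf O^\top\mathbf y$ satisfies*
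$$\mathrm E\{\|\mathbf X(\tilde{\boldsymbol\beta}-\boldsymbol\beta)\|^2\mid\mathbf X\}\ge(1-o(1))\frac{p^2\sigma_\varepsilon^2}{2\log n}.$$

For standard normal covariates, $\|\mathbf X^\top\mathbf X/N-\mathbf I_{p+1}\|=o_P(1)$. Taking $n=2p$ shows that (1) cannot be improved.

## 3 Optimal averaging for arbitrary designs

### 3.1 Methodology

A group may supply information in one direction while using up observations needed in another. We account for this by giving a value to the observations which are still unassigned. Fix $u\in(0,1)$ and $\delta\in(0,1/4)$, and set
$$a=2(1-u)(1-4\delta)\frac{\log p}{p},\qquad b=(1-u)a,\qquad \tau=-u-\log(1-u),\qquad \zeta=\frac1{Np}.$$
For a family $\mathscr F$ of disjoint groups, let $\mathscr U$ be the set of unassigned indices. Define
$$\mathbf Y=\mathbf M_{\mathscr F}+a\sum_{i\in\mathscr U}z_iz_i^\top-b\,\mathbf I_p,\qquad F(\mathscr F)=\log\det\mathbf Y-\tau|\mathscr F|,$$
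with $F=-\infty$ unless $\mathbf Y$ is positive definite. Here $b$ is the target efficiency, $a$ is the efficiency credited to unassigned data, and $\tau$ is a charge for each group.

We allow four moves:

- *Create* a group from unassigned indices.
- *Dissolve* a group into $\mathscr U$.
- *Split* a group in two.
- *Release* one index into $\mathscr U$ from a group of size at least two.

A move is *improving* if it increases $F$ by more than $\zeta$. Only polynomially many candidate moves need to be tried at each iteration. They are listed in Step 4 of Section C.

> **Algorithm 1: Data averaging by local search**
>
> **Input:** Observations $\{Z_i,y_i\}_{i=1}^N$, parameters $u,\delta$
>
> 1. Compute $z_1,\dots,z_N$ and set $\mathscr F\leftarrow\emptyset$.
> 2. While some candidate move is improving, apply it.
> 3. Form $\mathscr G$ from $\mathscr F$ by adding $\mathscr U$ as a last group, if it is nonempty.
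>
> **Return** $\hat{\boldsymbol\beta}_{\mathscr G}$

### 3.2 Asymptotic results

Let $\psi(u)=1-(1-u)e^u$. This function increases from $0$ to $1$ on $(0,1)$, and $u^2/2<\psi(u)\le u^2$.

**Theorem 2.** *Fix $u\in(0,1)$. Suppose $\limsup p/n<\psi(u)$ and $\log\rho=p^{o(1)}$. Then for large $p$ there is a partition $\mathscr G$ into at most $n$ groups such that*
$$\operatorname{Var}(\hat{\boldsymbol\beta}_{\mathscr G})\preceq\frac{p}{2(1-u)^2\log p}\operatorname{Var}(\hat{\boldsymbol\beta}).$$
*Algorithm 1, with suitable fixed parameters, finds such a partition in expected time polynomial in $N$ and $p$.*

**Remark 1.** Since $\rho\le N$, the theorem applies to every design with $\log N=p^{o(1)}$. The condition on $n$ holds if $n\ge2p/u^2$. Since $\psi(u)\to1$ as $u\to1$, efficiency of order $\log p/p$ is available with $(1+\epsilon)p$ groups for any fixed $\epsilon>0$.

**Remark 2.** No such bound holds for all designs with $p+1$ groups. Let $N=p+2$ be even, and let the columns of $\mathbf X$ span $s^\perp$, where $s\in\{\pm1\}^N$ has sum zero. Some two indices $i,j$ share a group. Write $(e_i-e_j)/\sqrt2=x_1+x_2$ with $x_1\perp s$ and $x_2$ parallel to $s$. Averaging within groups annihilates $x_1+x_2$, and $\|x_2\|^2\le2/N$. Hence the efficiency is at most $\|x_2\|^2/\|x_1\|^2\le2/p$.

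For the prediction risk on large data sets, however, $p+1$ groups attain the sharp constant.

**Theorem 3.** *Suppose $\log N=p^{o(1)}$, $\rho\le p^{2-\gamma}$ for a fixed $\gamma>0$, and $p\rho^2\log N/N\to0$. Then there is a partition $\mathscr G$ into exactly $p+1$ groups such that*
$$\operatorname{risk}(\mathscr G)\le(1+o(1))\frac{p^2}{2\log p}.$$

When $\rho=O(p)$, the last condition is $p^3\log N/N\to0$. For example, standardized independent uniform covariates admit the error (1), although grouping by coordinates loses a factor of order $\log p$.

Together, the three theorems determine the minimax constants.

**Corollary 1.** *Suppose $\log N=p^{o(1)}$ and $p+1\le n\le p^{1+o(1)}$.*

*(i) If $n/p\to\infty$ and $N\ge np$, then*
$$\inf_{\mathbf X}\max_{|\mathscr G|\le n}\operatorname{eff}(\mathscr G)=(2+o(1))\frac{\log p}{p}.$$

*(ii) If $p^3\log N/N\to0$, then for every fixed $C>1$,*
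$$\sup_{\mathbf X:\,\rho\le Cp}\ \min_{|\mathscr G|\le n}\operatorname{risk}(\mathscr G)=(1+o(1))\frac{p^2}{2\log p}.$$

Theorem 2 restricts $\rho$ but not $N$, so it has a population version.

**Corollary 2.** *Let $u$ and $n$ be as in Theorem 2. Let $S$ be a random vector in $\mathbb R^p$ on a nonatomic probability space. Suppose $\mathbf J=\mathrm E(SS^\top)$ is invertible and $\log\mathrm E\|\mathbf J^{-1/2}S\|^3=p^{o(1)}$. For large $p$, the space has a partition into at most $n$ events $A_j$ such that*
$$\sum_j\Pr(A_j)\,\mathrm E(S\mid A_j)\,\mathrm E(S\mid A_j)^\top\succeq2(1-u)^2\frac{\log p}{p}\,\mathbf J.$$
*If $S\sim\mathcal N(0,\mathbf I_p)$, the left side has trace at most $2\log n$ for every partition into at most $n$ events.*

When $S$ is the score of a regular model at a given parameter value, the left side is the Fisher information of the cell label; see Barnes et al. [2020]. Thus $\log_2p+O(1)$ bits retain this fraction of the information in every direction, and the normal location model is least favorable. Discrete models are covered by randomizing the quantizer.

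## 4 Discussion

The logarithmic gain of data averaging does not require tails in any coordinate. It is available for arbitrary designs once the groups are adapted to the data.

Algorithm 1 is slower than a single least squares fit. It is relevant when responses must be pooled or aggregated, or when one design serves many responses. After preprocessing with $O(p)$ groups, each response vector costs $O(N+p^2)$ operations. Theorem 3 is an existence result, and we claim no running time for it. We also do not determine the best constant in Theorem 2 when $n/p$ is fixed.

## A Technical lemmas

**Lemma A.1.** *Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$, let $t>0$, and set $\alpha=t/(d+t^2)^{1/2}$. Say that $v\neq0$ lies in the cap of $\theta$ if $\theta^\top v\ge\alpha\|v\|$. The probability $\varpi$ of this event does not depend on $v$, and*
$$\varpi\ge\tfrac16\exp\{-(t+1)^2/2\}.$$
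*If $v_i$, $i\in G$, lie in one cap and their squared norms agree within a factor $1+\delta$, then*
$$\frac1{|G|}\Big\|\sum_{i\in G}v_i\Big\|^2\ge\frac{\alpha^2}{1+\delta}\sum_{i\in G}\|v_i\|^2 .$$

*Proof.* By rotation invariance take $v=e_1$. Write $\theta=g/\|g\|$ with $g$ standard normal. The event occurs if $t\le g_1\le t+1$ and $g_2^2+\dots+g_d^2\le d$. These conditions are independent, with probabilities at least $(2\pi)^{-1/2}e^{-(t+1)^2/2}$ and $1/2$. For the second claim, $\theta^\top\sum_{i\in G}v_i\ge\alpha|G|\min_{i\in G}\|v_i\|$. □

**Lemma A.2.** *Let $x_1,\dots,x_r$ be real numbers with $r\max_ix_i^2\le K\mu$, where $K\ge1$. Call $H$ a threshold set if it indexes the $k$ largest or the $k$ smallest values for some $k$. If $(\sum_{i\in H}x_i)^2\le\mu|H|$ for all threshold sets, then $\sum_ix_i^2\le2\mu(1+\log K)$.*

*Proof.* Break ties in a fixed order. The square of the $k$th largest positive value is at most $\mu\min(1/k,K/r)$. Moreover,
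$$\sum_{k=1}^r\min(1/k,K/r)\le\int_0^r\min(1/x,K/r)\,\mathrm dx=1+\log K.$$
The negative values are treated in the same way. □

**Lemma A.3.** *Let $\mathbf P\succeq0$.*

*(i) If $0\prec\mathbf K\preceq\mathbf I$, then $\det(\mathbf K+\mathbf P)\ge\det\mathbf K\det(\mathbf I+\mathbf P)$.*

*(ii) If $\operatorname{tr}\mathbf P<1$, then $\det(\mathbf I-\mathbf P)\ge1-\operatorname{tr}\mathbf P$.*

*(iii) If $\|\mathbf P\|\le1/2$, then $\log\det(\mathbf I\pm\mathbf P)\ge(\pm1-\|\mathbf P\|)\operatorname{tr}\mathbf P$.*

*Proof.* For (i), $\det(\mathbf K+\mathbf P)/\det\mathbf K=\det(\mathbf I+\mathbf P^{1/2}\mathbf K^{-1}\mathbf P^{1/2})$. For the other claims, diagonalize $\mathbf P$. Use $\prod(1-x_i)\ge1-\sum x_i$ for $x_i\in[0,1]$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. □

## B Proof of Theorem 1

The prediction risk is invariant under reparametrization, so assume $Z_i\sim\mathcal N(0,\mathbf I_p)$. Let $\mathbf Q$ consist of the nonzero columns of $\mathbf O$, normalized to unit length. These columns are orthonormal. If an unbiased estimator exists, $\mathbf Q^\top\mathbf X$ has full column rank. The Gauss–Markov theorem and the Cauchy–Schwarz inequality give
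$$\frac{\mathrm E\{\|\mathbf X(\tilde{\boldsymbol\beta}-\boldsymbol\beta)\|^2\mid\mathbf X\}}{\sigma_\varepsilon^2}\ge\operatorname{tr}\{\mathbf X^\top\mathbf X(\mathbf X^\top\mathbf Q\mathbf Q^\top\mathbf X)^{-1}\}\ge\frac{(p+1)^2\lambda_{\min}(\mathbf X^\top\mathbf X)}{\|\mathbf Q^\top\mathbf X\|_F^2}.\tag{B.1}$$
The assumptions imply $p/N\to0$, so $\lambda_{\min}(\mathbf X^\top\mathbf X)=(1+o_P(1))N$.

Extend the supports of the columns to a partition $G_1,\dots,G_n$, allowing empty parts. Let $\mathbf Z_G$ have rows $Z_i^\top$, $i\in G$, and put $f=(\sum_j\|\mathbf Z_{G_j}\|^2)^{1/2}$. Then $\|\mathbf Q^\top\mathbf X\|_F^2\le N+f^2$.

We use three standard facts. A $1$-Lipschitz function of a standard normal vector has variance at most $1$. It exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ [Boucheron et al., 2013]. Also, $\mathrm E\|\mathbf Z_G\|\le|G|^{1/2}+p^{1/2}$ [Vershynin, 2010].

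For a fixed partition, $f$ is $1$-Lipschitz, and these facts give $\mathrm Ef^2\le2N+3np$. There are $n^N$ partitions. Hence, with probability at least $1-e^{-N}$, all of them satisfy
$$f\le(2N+3np)^{1/2}+\{2N(1+\log n)\}^{1/2}=(1+o(1))(2N\log n)^{1/2}.$$
Substitution into (B.1) proves the theorem. □

## C Proof of Theorem 2

Call a family *stable* if $F$ is finite and no move is improving. The empty family has $\mathbf Y=ua\mathbf I_p$, so a maximizer of $F$ is stable. We first show that each group of a stable family contributes a fixed amount to a trace equal to $p$. We then show that the credit given to its unassigned observations can be removed. Centering is not needed.

**Proposition 1.** *Fix $u\in(0,1)$ and $\delta\in(0,1/4)$. Suppose $\sum_iz_iz_i^\top=\mathbf I_p$ and $\rho=N\max_i\|z_i\|^2$ satisfies $\log\rho=p^{o(1)}$. For large $p$, every stable family satisfies*
$$|\mathscr F|\le(1+o(1))\,p/\psi(u),\qquad \mathbf M_{\mathscr F}\succeq b\,\mathbf I_p .$$
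*The loop in Algorithm 1 reaches a family with these properties in expected polynomial time.*

*Proof.* Write $L=\log\rho$, $\psi=\psi(u)=1-e^{-\tau}$ and $E=e^{\tau+\zeta}-1$. Constants $C$ depend only on $u$ and $\delta$. Note that $aL\to0$.

Let $v_i=\mathbf Y^{-1/2}z_i$. For any index set $G$, define
$$\mu_G=|G|^{-1/2}\sum_{i\in G}v_i,\qquad\mathbf V_G=\sum_{i\in G}v_iv_i^\top,\qquad h_G=\|\mu_G\|^2,\qquad c_G=a\operatorname{tr}\mathbf V_G .$$
We call $c_G$ the cost of $G$. Expanding $\operatorname{tr}(\mathbf Y^{-1}\mathbf Y)$ and using $\operatorname{tr}\mathbf Y^{-1}=\sum_i\|v_i\|^2$ gives
$$\sum_{G\in\mathscr F}\{h_G-(1-u)c_G\}+u\,c_{\mathscr U}=p.\tag{C.1}$$
If a move changes $\mathbf Y$ to $\mathbf Y'$, we call $\mathbf Y^{-1/2}\mathbf Y'\mathbf Y^{-1/2}$ the matrix of the move.

**Step 1: inequalities for one group.** Fix $G\in\mathscr F$, and write $h=h_G$, $c=c_G$ and $r=|G|$. Let $\bar v$ be the mean of the $v_i$ in $G$. Put $w_i=v_i-\bar v$ and $\omega=\sum_{i\in G}\|w_i\|^2$. Then $c=a(\omega+h)$ and $\|\bar v\|^2=h/r$.

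Splitting $G$ into $H$ and $G\setminus H$ has matrix $\mathbf I+\{|H|^{-1}+(r-|H|)^{-1}\}xx^\top$, where $x=\sum_{i\in H}w_i$. Stability gives
$$\Big(\frac1{|H|}+\frac1{r-|H|}\Big)\Big\|\sum_{i\in H}w_i\Big\|^2\le E.\tag{C.2}$$
If $r\ge2$, summing over singletons $H$ yields $\omega/(r-1)\le E$.

Releasing $i$ amounts to splitting off $\{i\}$ and dissolving it. With $r'=r/(r-1)$, its matrix is $\mathbf I+r'w_iw_i^\top-(1-a)v_iv_i^\top$. Its determinant is
$$D_i=1+r'\|w_i\|^2-(1-a)\|v_i\|^2-r'(1-a)\{\|w_i\|^2\|v_i\|^2-(w_i^\top v_i)^2\}.$$
This matrix has at most one nonpositive eigenvalue, so it is positive definite if $D_i>0$. Thus stability gives $D_i\le e^\zeta$.

The Gram determinant in braces is unchanged when $v_i$ is replaced by $\bar v$. It is therefore at most $\|w_i\|^2h/r$. Consequently,
$$\frac2p\ge\sum_{i\in G}(D_i-1)\ge r'\omega-(1-a)(\omega+h)-\frac{\omega h}{r-1}=c-h-\frac{(h-1)\omega}{r-1}.$$
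It follows that
$$c\le h+E\max(h-1,0)+2/p.\tag{C.3}$$
This also holds for $r=1$, when $c=ah$.

Dissolving $G$ has matrix $\mathbf I-\mu_G\mu_G^\top+a\mathbf V_G$. If $h<1$, stability and Lemma A.3(i) give
$$(1-h)\det(\mathbf I+a\mathbf V_G)\le e^{\zeta-\tau}.\tag{C.4}$$
In particular, every group has $h\ge\psi/2$ for large $p$. Then (C.3) gives $h\ge(e^{-\tau}-o(1))c$. Since $e^{-\tau}=(1-u)e^u$, we obtain $h-(1-u)c\ge c/C$. Now (C.1) shows that the total cost $a\operatorname{tr}\mathbf Y^{-1}$ is at most $Cp$. Hence
$$Na\max_i\|v_i\|^2\le Cp\rho.\tag{C.5}$$

**Step 2: the number of groups.** Apply Lemma A.2 to the projections of the $w_i$ on a leading eigenvector of $\sum_{i\in G}w_iw_i^\top$. By (C.2) and (C.5), we can take $\mu=C$ and $K=Cp^2\rho$. Since $\rho\ge p$, this gives $\|\mathbf V_G\|\le h+CL$.

If $h<1$, then $a\|\mathbf V_G\|=o(1)$ and $c\le2$. Thus (C.4) and Lemma A.3(iii) imply
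$$h\ge1-e^{-\tau-c}-o(1).\tag{C.6}$$
We claim that $h-(1-u)c\ge\psi-o(1)$, uniformly over groups. Recall that $\psi\le u^2$. There are three cases.

- If $h\ge1$, then (C.3) and $(1-u)(1+E)=e^{\zeta-u}\le1$ give $h-(1-u)c\ge u-2/p$.
- If $h<1$ and $c\ge u$, then (C.3) gives $h-(1-u)c\ge u^2-2/p$.
- If $h<1$ and $c<u$, use (C.6). The function $1-e^{-\tau-c}-(1-u)c$ is concave in $c$. Its values at $0$ and $u$ are $\psi$ and $u^2$.

The claim and (C.1) prove the bound on $|\mathscr F|$.

**Step 3: the unassigned observations.** Creating $G\subset\mathscr U$ has matrix $\mathbf I+\mu_G\mu_G^\top-a\mathbf V_G$. For a singleton, stability gives $(1-a)\|v_i\|^2\le E$. Thus each unassigned index has cost at most $Ca=o(1)$.

Let $G\subset\mathscr U$ have cost at most $u$. By stability and Lemma A.3(i),
$$(1+h_G)\det(\mathbf I-a\mathbf V_G)\le e^{\tau+\zeta}.\tag{C.7}$$
Lemma A.3(ii) gives $h_G\le C$, and the same holds for all subsets of $G$. Applying Lemma A.2 along a leading eigenvector of $\mathbf V_G$, with (C.5), yields
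$$\|\mathbf V_G\|\le CL.\tag{C.8}$$
We may now use Lemma A.3(iii) in (C.7). This gives
$$h_G\le e^{\tau+u}-1+o(1)=\frac u{1-u}+o(1).\tag{C.9}$$

Suppose $c_{\mathscr U}>p^{1-\delta}$. Indices of cost below $1/N$ have total cost at most $1$. By (C.5), the other indices of $\mathscr U$ fall into at most $CL$ classes, within each of which $\|v_i\|^2$ varies by a factor at most $1+\delta$. One class has cost at least $p^{1-\delta-o(1)}$.

Apply Lemma A.1 with $d=p$ and $t^2=2(1-2\delta)\log p$. Then $\varpi\ge p^{-1+2\delta-o(1)}$. The part of this class in a random cap has expected cost at least $p^{\delta-o(1)}$. Hence some cap contains a subset $G$ of the class with $u-Ca\le c_G\le u$. For this set,
$$h_G\ge\frac{t^2}{p+t^2}\cdot\frac{c_G}{a(1+\delta)}=\frac{1-2\delta}{(1-4\delta)(1+\delta)}\cdot\frac u{1-u}+o(1).$$
The first factor on the right exceeds $1$, contradicting (C.9). Therefore $c_{\mathscr U}\le p^{1-\delta}$.

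Cut $\mathscr U$ into at most $1+2p^{1-\delta}/u$ pieces of cost at most $u$. By (C.8),
$$a\|\mathbf V_{\mathscr U}\|\le CaLp^{1-\delta}\to0.$$
For large $p$ we thus have $a\sum_{i\in\mathscr U}z_iz_i^\top\preceq\mathbf Y$. By the definition of $\mathbf Y$, this is $\mathbf M_{\mathscr F}\succeq b\mathbf I_p$.

**Step 4: running time.** We count real arithmetic operations, with symmetric eigendecomposition and sampling from a sphere as polynomial time primitives. Steps 1–3 used stability only for the following candidates, which are tried in order:

1. Dissolving a group, releasing an index, splitting off a singleton, and creating a singleton.
2. Splitting a group at one of the threshold sets in Step 2.
3. If $c_{\mathscr U}>p^{1-\delta}$, creating the set $G$ found in the cap or one of its threshold sets.
4. Otherwise, creating a threshold set of one of the pieces of $\mathscr U$.

The cost in a random cap is at most the cost of its class. It therefore exceeds half its mean with probability at least $\varpi/2\ge1/p$. A suitable cap is found after at most $p$ trials on average.

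If no candidate is improving, Steps 1–3 give both conclusions. Finally, $\mathbf Y\preceq\mathbf I_p$ implies $F\le0$, and $F(\emptyset)=p\log(ua)$. Hence there are $O(Np^2\log p)$ iterations. □

*Proof of Theorem 2.* Choose $u'<u$ with $\limsup p/n<\psi(u')$. Choose $\delta$ with $(1-u')^2(1-4\delta)>(1-u)^2$, and apply Proposition 1 with $u'$ and $\delta$. For large $p$ we have $|\mathscr F|+1\le n$. Adding the last group can only increase $\mathbf M_{\mathscr F}$. Thus $\operatorname{eff}(\mathscr G)\ge2(1-u)^2\log p/p$. □

## D Proof of Theorem 3

The proof has three parts. We first allow observations to be shared among groups and maximize a penalized determinant. This controls the inverse of the matrix of group means outside a small subspace. We then rebuild a few groups to control that subspace. Finally, we assign each observation to one group at random.

Fix $\delta\in(0,1/10)$. Constants in $O(\delta)$ are absolute, and other constants may depend on $\delta$. A *fractional group* is a nonzero vector $\phi\in[0,\infty)^N$. Define
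$$q(\phi)=\sum_i\phi(i),\qquad m(\phi)=q(\phi)^{-1/2}\sum_i\phi(i)z_i,\qquad\mathbf C(\phi)=q(\phi)^{-1}\sum_i\phi(i)z_iz_i^\top .$$
We have $m(c\phi)=c^{1/2}m(\phi)$ for $c>0$. By the Cauchy–Schwarz inequality, $\|m(\phi)\|^2\le\|\phi\|_\infty$. Thus $m$ extends continuously by $m(0)=0$.

For fractional groups $\phi_1,\dots,\phi_p$, write
$$\mathbf S=(m(\phi_1),\dots,m(\phi_p)),\qquad\mathbf B=(\mathbf S^{-1})^\top=(B_1,\dots,B_p),\qquad\mathbf C=\sum_j\mathbf C(\phi_j).$$
Let $\mathbf B_J$ consist of the columns indexed by $J$. The *load* of the family is $\|\sum_j\phi_j\|_\infty$. Set
$$k=\lceil(\log p)^2\rceil,\qquad\kappa=\frac{2(1-\delta)^2\log p}{(1+\delta)^2p},\qquad\Lambda=\frac{e^{3\delta}}\kappa .$$

**Proposition 2.** *Suppose $\log N=p^{o(1)}$. For large $p$, there are $p$ fractional groups with load at most $1+\delta$ such that $\mathbf S$ is invertible and $\det(\mathbf B_J^\top\mathbf B_J)\le\Lambda^k$ whenever $|J|=k$.*

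*Proof.* Let $s=(\log N)/\delta$ and $\eta=\delta/(ks)$, so that $1/\eta=p^{o(1)}$. Put $P(x)=(p/s)\log\sum_ie^{sx_i}$. Choose $\phi_1,\dots,\phi_p$ to maximize
$$\log\det(\mathbf S^\top\mathbf S)-P\Big(\sum_j\phi_j\Big)-\frac1\eta\sum_j\|\phi_j\|_\infty.\tag{D.1}$$
This function is upper semicontinuous. It is finite at $p$ singletons with linearly independent $z_i$. By Hadamard's inequality it is at most $\sum_j(\log\|\phi_j\|_\infty-\|\phi_j\|_\infty/\eta)$. Hence the maximum is attained.

Let $x=\sum_j\phi_j$ and $\pi=\nabla P(x)$. The entries of $\pi$ are positive and sum to $p$. Define
$$\operatorname{price}(\phi)=\pi^\top\phi+\|\phi\|_\infty/\eta .$$
Multiplying $\phi_j$ by $c$ adds $\log c$ to the first term of (D.1). Differentiating at $c=1$ gives $\operatorname{price}(\phi_j)=1$. In particular, $\pi^\top x\le p$, and
$$\|x\|_\infty\le\frac{P(x)}p=\frac{\pi^\top x}p+\frac1s\sum_i\frac{\pi_i}p\log\frac p{\pi_i}\le1+\delta .$$

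We next construct replacement groups. Let $t^2=2(1-\delta)\log p$. Let $W$ be any subspace of dimension $d\ge1$, with orthogonal projection $\Pi_W$. We claim that some $\phi$ satisfies
$$\operatorname{price}(\phi)=1,\qquad\|\Pi_Wm(\phi)\|^2\ge\frac{\kappa d}{d+t^2}.\tag{D.2}$$
The vectors $v_i=\Pi_Wz_i$ have $\sum_i\|v_i\|^2=d$. Discard those with $\|v_i\|^2<\delta/N$. Divide the others into $O(\log N)$ classes whose squared norms agree within a factor $1+\delta$.

Draw a cap in $W$ as in Lemma A.1, and let $G_\ell$ be its intersection with class $\ell$. Since $\varpi p\ge p^{\delta-o(1)}$,
$$\mathrm E\sum_\ell\operatorname{price}(\mathbf 1_{G_\ell})\le\varpi p+O(\eta^{-1}\log N)\le(1+\delta)\varpi p.$$
The same lemma gives
$$\mathrm E\sum_\ell\|\Pi_Wm(\mathbf 1_{G_\ell})\|^2\ge\frac{t^2}{d+t^2}\cdot\frac{\varpi(1-\delta)d}{1+\delta}.$$
For some nonempty $G_\ell$, the ratio of squared projected norm to price is therefore at least $\kappa d/(d+t^2)$. Dividing $\mathbf 1_{G_\ell}$ by its price proves (D.2).

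Now remove the groups indexed by $J$, where $|J|=k$. Insert $k$ new groups successively by (D.2), each time taking $W$ to be the orthogonal complement of the columns currently present. Call the resulting matrix $\mathbf S'$. Jacobi's identity for complementary minors gives
$$\frac{\det(\mathbf S'^\top\mathbf S')}{\det(\mathbf S^\top\mathbf S)}\ge\det(\mathbf B_J^\top\mathbf B_J)\prod_{d=1}^k\frac{\kappa d}{d+t^2}\ge\det(\mathbf B_J^\top\mathbf B_J)\,\kappa^ke^{-\delta k}.\tag{D.3}$$
The last inequality holds for large $p$ because $t^2(1+\log k)=o(k)$.

Let $\Delta$ be the change in $x$. All removed and inserted groups have price $1$. Hence $\|\Delta\|_\infty\le k\eta=\delta/s$ and $\sum_i\pi_i|\Delta_i|\le2k$. It follows that
$$P(x+\Delta)-P(x)\le\frac1s\sum_i\pi_i(e^{s\Delta_i}-1)\le\pi^\top\Delta+2\delta k.$$
The total price is unchanged, so the two penalties in (D.1) together increase by at most $2\delta k$. By maximality, the left side of (D.3) is at most $e^{2\delta k}$. This proves the proposition. □

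**Proposition 3.** *Under the assumptions of Theorem 3, for large $p$ there are $p$ fractional groups with load at most $1+3\delta$ such that $\mathbf S$ is invertible and*
$$\|\mathbf B\|_F^2\le(1+O(\delta))\frac{p^2}{2\log p},\qquad\operatorname{tr}(\mathbf B^\top\mathbf C\mathbf B)\to0 .$$

*Proof.* Start with the groups of Proposition 2. They satisfy $\operatorname{tr}\mathbf C\le p\rho/N$. Put
$$K=\frac{\delta^2p^2}{\rho\log N\log p}.$$
Since $\rho\le p^{2-\gamma}$, we have $K\ge k$ for large $p$.

We select a set $J$ of groups to rebuild, starting from $J=\emptyset$. At each stage, let $W=\operatorname{span}\{B_j:j\in J\}$ and $U_j=\Pi_{W^\perp}B_j$.

First, add an index maximizing $\|U_j\|^2$, and do this $k$ times. The successive maxima are nonincreasing, and their product is $\det(\mathbf B_J^\top\mathbf B_J)\le\Lambda^k$. From then on, $\|U_j\|^2\le\Lambda$ for every $j$.

Next, while some $j$ has $U_j^\top\mathbf CU_j>\Lambda\operatorname{tr}(\mathbf C)/K$, add it to $J$. The unit vectors $U_j/\|U_j\|$ selected in this way are orthogonal. Each contributes more than $\operatorname{tr}(\mathbf C)/K$ to the trace of $\mathbf C$, so there are at most $K$ such steps. At the end, $d:=|J|\le2K$ and
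$$\sum_{j\notin J}\|U_j\|^2\le p\Lambda,\qquad\sum_{j\notin J}U_j^\top\mathbf CU_j\le\frac{p\Lambda}K\operatorname{tr}\mathbf C.\tag{D.4}$$

A uniform unit vector $\theta\in\mathbb R^d$ satisfies $\Pr(|\theta_1|>x)\le2e^{-dx^2/2}$. Applying this to a random rotation, with a union bound over at most $N^2$ pairs, gives an orthonormal basis $\{w_j:j\in J\}$ of $W$ such that
$$\max_{i,j}(w_j^\top z_i)^2\le R^2:=\frac{6\rho\log N}{Nd}.$$
For $j\in J$, replace $\phi_j$ by
$$\phi_j'(i)=\frac\delta d\Big(1+\frac{w_j^\top z_i}R\Big)\in[0,2\delta/d].$$
The load is now at most $1+3\delta$. Since $\sum_iz_i=0$ and $\sum_iz_iz_i^\top=\mathbf I_p$,
$$q(\phi_j')=\frac{\delta N}d,\qquad m(\phi_j')=\nu w_j\ \text{ with }\ \nu=\Big(\frac\delta{6\rho\log N}\Big)^{1/2},\qquad\mathbf C(\phi_j')\preceq\frac2N\mathbf I_p .$$

The retained columns of $\mathbf S$ are orthogonal to $W$. Therefore the new dual matrix $\mathbf B'$ has columns $U_j$ for $j\notin J$ and $w_j/\nu$ for $j\in J$. By (D.4),
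$$\|\mathbf B'\|_F^2\le p\Lambda+\frac{2K}{\nu^2}=p\Lambda+\frac{12\delta p^2}{\log p}.$$
Also $\mathbf C'\preceq\mathbf C+(2p/N)\mathbf I_p$. Using $\rho\ge p$, we get
$$\operatorname{tr}(\mathbf B'^\top\mathbf C'\mathbf B')\le\Big(\frac{p\Lambda}K+\frac1{\nu^2}\Big)\frac{p\rho}N+\frac{2p}N\|\mathbf B'\|_F^2=O\Big(\frac{p\rho^2\log N}N\Big)\to0 .$$
Thus the new family has both properties. □

*Proof of Theorem 3.* Take the family in Proposition 3, and write $q_j=q(\phi_j)$ and $\lambda=1+3\delta$. Independently for each $i$, put $i$ in $G_j$ with probability $\phi_j(i)/\lambda$, $j=1,\dots,p$. With the remaining probability, put it in $G_0$.

Let $\tilde{\mathbf S}$ have columns $\lambda q_j^{-1/2}\sum_{i\in G_j}z_i$. Column $j$ has mean $m(\phi_j)$ and covariance at most $\lambda\mathbf C(\phi_j)$. Hence
$$\mathrm E\|\mathbf B^\top\tilde{\mathbf S}-\mathbf I_p\|_F^2\le\lambda\operatorname{tr}(\mathbf B^\top\mathbf C\mathbf B)\to0.$$

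The Cauchy–Schwarz inequality gives $1=(B_j^\top m(\phi_j))^2\le q_jB_j^\top\mathbf C(\phi_j)B_j$. Thus $\sum_jq_j^{-1}\le\operatorname{tr}(\mathbf B^\top\mathbf C\mathbf B)\to0$. By Chebyshev's inequality,
$$\sum_{j=1}^p\Pr(|G_j|>q_j)\le\frac\lambda{9\delta^2}\sum_{j=1}^pq_j^{-1}\to0 .$$

Fix an outcome with $\|\mathbf B^\top\tilde{\mathbf S}-\mathbf I_p\|=o(1)$ and $|G_j|\le q_j$ for all $j\ge1$. Then $\tilde{\mathbf S}$ is invertible, so $G_1,\dots,G_p$ are nonempty. Their sums are linearly independent and $\sum_iz_i=0$, so $G_0$ is nonempty too.

For $\mathscr G=\{G_0,\dots,G_p\}$ we have $\mathbf M_{\mathscr G}\succeq\lambda^{-2}\tilde{\mathbf S}\tilde{\mathbf S}^\top$. Since $\tilde{\mathbf S}^{-1}=(\mathbf B^\top\tilde{\mathbf S})^{-1}\mathbf B^\top$,
$$\operatorname{tr}(\mathbf M_{\mathscr G}^{-1})\le\lambda^2(1+o(1))\|\mathbf B\|_F^2\le(1+O(\delta))\frac{p^2}{2\log p}.$$
This bounds the best partition for every fixed $\delta$. Letting $\delta$ decrease to $0$ proves the theorem. □

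## E Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For (i), apply Theorem 2 to an arbitrary sequence of designs with arbitrarily small fixed $u$. This gives the lower bound. The upper bound follows from Theorem 1 and $\operatorname{risk}(\mathscr G)\le1+p/\operatorname{eff}(\mathscr G)$.

For (ii), Theorem 3 gives the upper bound. A normal design has $\rho=(1+o_P(1))p$, because $\log N=o(p)$ and $p=o(N)$. Hence Theorem 1 gives the lower bound. □

*Proof of Corollary 2.* By a linear transformation, assume $\mathbf J=\mathbf I_p$. Let $K=p\,\mathrm E\|S\|^3$ and $\Omega_0=\{\|S\|\le K\}$. Then $\mathrm E(SS^\top\mathbf 1_{\Omega_0})\succeq(1-1/p)\mathbf I_p$.

For sufficiently large $N$, we can divide $\Omega_0$ into $N$ events of equal probability $\omega$ whose conditional means $\xi_i$ satisfy
$$\mathbf T:=\omega\sum_i\xi_i\xi_i^\top\succeq(1-2/p)\mathbf I_p.$$
To see this, first divide $\Omega_0$ into finitely many events on which $S$ is nearly constant. Cut each into events of probability $\omega=\Pr(\Omega_0)/N$, and regroup the remainders. Their total probability tends to $0$ as $N\to\infty$.

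The vectors $z_i=\omega^{1/2}\mathbf T^{-1/2}\xi_i$ satisfy $\sum_iz_iz_i^\top=\mathbf I_p$ and $\rho\le2K^2$. If $A$ is the union of the events indexed by $G$, then
$$m_G=\mathbf T^{-1/2}\Pr(A)^{1/2}\mathrm E(S\mid A).$$
Apply Proposition 1 with the parameters in the proof of Theorem 2, and collect everything left in one more cell. The strict inequality in the choice of $\delta$ absorbs the factor $1-2/p$. This proves the first claim.

Now let $S$ be standard normal. Jensen's inequality gives $\exp\{x^\top\mathrm E(S\mid A)\}\le e^{\|x\|^2/2}/\Pr(A)$ for every $x$. Taking $x=\mathrm E(S\mid A)$ gives $\|\mathrm E(S\mid A)\|^2\le2\log(1/\Pr(A))$. The trace is therefore at most twice the entropy of the partition, which is at most $2\log n$. □
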